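# Sharp Regret Bounds for Huber-Contaminated Contextual Bandits via Cap-and-Floor Bets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $K$-armed contextual bandits with adversarial contexts, where each reward is replaced by an arbitrary value with probability $\eta<1/2$. For linear rewards with $\sigma$-sub-Gaussian noise, Chen, Koehler, Moitra and Yau (2021) obtained regret $O(\sqrt K\,\sigma\eta\sqrt{\ln(1/\eta)})\,T+o(T)$. We ask for the optimal regret with an arbitrary function class $\mathcal F$, and prove the bound
$$2\Big(1-\frac1K\Big)\rho\,T+\tilde O\Big(\frac{\sqrt{KT\ln|\mathcal F|}}{1-2\eta}\Big).$$
Here $\rho$ is an explicit constant of the noise family; for noise of variance at most $\sigma^2$, it equals $\sigma\sqrt{\eta/(1-2\eta)}$. The coefficient of $T$ is exactly minimax, and the second term is optimal up to logarithmic factors. When the noise family is unknown, the optimal coefficient is exactly $2\rho$, and our algorithm also adapts to variances that change across rounds and actions. These bounds follow from one inequality that needs no realizability. It is obtained by letting experts trade a clipped reward, with the buyer naming the cap and the seller naming the floor.

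## 1 Introduction

We study contextual bandits whose feedback is contaminated in the sense of Huber (1964). In each of $T$ rounds, the learner sees a context and picks one of $K$ actions. With probability $1-\eta$ it observes the reward of that action, and with probability $\eta$ it observes a value chosen by an adversary. The learner has a class $\mathcal F$ of candidate mean-reward functions, and its regret is measured with the uncontaminated means.

This model describes systems in which a fixed fraction of the feedback is unreliable, such as clicks from bots or readings from faulty sensors. Since that fraction does not shrink with time, some regret linear in $T$ is generally unavoidable. The main quantity of interest is its slope.

Standard adversarial bandit algorithms have a slope proportional to the *range* of the rewards, even when there is no noise. Chen et al. (2021) showed that for linear models the range can be replaced by the *noise level*, with no assumption on how contexts are generated. Their result leaves three issues open. It is specific to linear and kernel classes. It passes through a reduction to square-loss regression, which multiplies the slope by $\sqrt K$. It also does not identify the optimal sublinear term. We therefore ask:

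> *What is the optimal regret under Huber contamination for a general function class, and can it be attained without knowing the noise?*

We answer both parts. The optimal slope is $2(1-1/K)\rho$, where $\rho$ is determined by a single two-point distribution in the noise family. In particular, the slope stays bounded as $K$ grows. A learner that does not know the noise can attain slope $2\rho$ for all the families we consider simultaneously, and no better. The results hold for every $\eta<1/2$, and the sublinear term has the optimal dependence on $1-2\eta$.

Our guarantees are statistical. The algorithm takes time polynomial in $|\mathcal F|$, so for linear classes it does not match the running time of Chen et al. (2021). Section 4 compares our results with other work.

## 2 Preliminaries

**Notations.** Write $z_+=\max\{z,0\}$ and $\operatorname{clip}_{[\ell,u]}(y)=\max\{\min\{y,u\},\ell\}$. The notation $\tilde O$ hides logarithms of $K$, $T$ and $1/\delta$. Throughout, $K\ge2$, $\eta\in(0,1/2)$, and
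$$\alpha=\frac{\eta}{1-\eta},\qquad \theta=\frac{\eta}{1-2\eta},\qquad \kappa=\frac1{1-2\eta}.$$
These satisfy $\kappa=1+2\theta$, $\;\kappa(1-\eta)=1+\theta=1/(1-\alpha)$, and $\theta=(1+\theta)\alpha$.

**Contaminated contextual bandits.** In round $t$, an adversary who knows the past chooses a context $x_t$. For each action $a\in[K]$, it also chooses a clean law $Q_{t,a}$ and an outlier law $O_{t,a}$ on $\mathbb R$. The learner sees $x_t$, picks $a_t$, and observes $y_t\sim P_{t,a_t}$, where
$$P_{t,a}=(1-\eta)Q_{t,a}+\eta\,O_{t,a}.$$
The learner knows $\eta$. An upper bound suffices, since $O_{t,a}$ may contain a multiple of $Q_{t,a}$.

As a normalization, $Q_{t,a}$ has mean $\mu_t(a)\in[-1,1]$ and variance $\sigma_t^2(a)\le1$. Clean rewards may be unbounded, and outliers are unrestricted. The *noise* $\xi_{t,a}$ is a clean reward minus its mean. The regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\Big(\max_a\mu_t(a)-\mu_t(a_t)\Big).$$

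Let $\mathcal F$ be a finite class of functions $\mathcal X\times[K]\to[-1,1]$. An instance is *realizable* if $\mu_t=f^*(x_t,\cdot)$ for a fixed $f^*\in\mathcal F$. More generally, $\mathcal F$ is *$\varepsilon$-accurate* if some $f\in\mathcal F$, possibly chosen in hindsight, satisfies $|f(x_t,a)-\mu_t(a)|\le\varepsilon$ for all $t$ and $a$.

**Known bounds.** For bounded clean rewards, one can clip the observations and run EXP4 (Auer et al., 2002) over the greedy policies of $\mathcal F$. This gives
$$\mathbb E\,\mathrm{Reg}_T=O\big(\eta T+\sqrt{KT\ln|\mathcal F|}\big),$$
which does not improve when the noise is small. For $\varepsilon$-accurate linear classes, $\sigma$-sub-Gaussian noise and $\eta$ bounded away from $1/2$, Chen et al. (2021) obtain
$$\mathrm{Reg}_T\le O\Big(\sqrt K\,\big(\sigma\eta\sqrt{\ln(1/\eta)}+\varepsilon\big)\Big)T+o(T).\tag{1}$$

**Noise families.** A nonempty set $\mathcal N$ of mean-zero laws with variance at most one is *regular* if it is closed under negation, mixtures and conditional expectation. The last condition means that if $\xi$ has its law in $\mathcal N$, then so does $\mathbb E[\xi\mid V]$ for every random variable $V$. With $\beta\sim\mathrm{Bernoulli}(\alpha)$, the *radius* of $\mathcal N$ is
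$$\rho=\sup\{r\ge0:\text{ the law of } r(\beta/\alpha-1)\text{ lies in }\mathcal N\}.$$
By Jensen's inequality, the following families are regular when $\sigma\le1$.

| Noise family | Radius $\rho$ | As $\eta\to0$ |
|---|---|---|
| Variance at most $\sigma^2$ | $\sigma\sqrt\theta$ | $\sigma\sqrt\eta$ |
| $k$-th absolute moment at most $\sigma^k$, $k\ge2$ | $\sigma\alpha\,[\alpha(1-\alpha)^k+(1-\alpha)\alpha^k]^{-1/k}$ | $\sigma\eta^{1-1/k}$ |
| $\sigma$-sub-Gaussian | $\sigma\alpha/\sqrt{v_\alpha}$ | $\sigma\eta\sqrt{2\ln(1/\eta)}$ |

Here $v_\alpha=\frac{1-2\alpha}{2\ln((1-\alpha)/\alpha)}$, with $v_{1/2}=1/4$, is the smallest sub-Gaussian variance proxy of $\beta-\alpha$ (Buldygin and Moskvichova, 2013).

We assume $\rho\le1$. For larger $\rho$, the proof of part (a) below applies with $r=1$ and shows that uniformly random play is minimax optimal.

**Theorem 1 (Lower bounds).** Let $\mathcal N$ be regular with radius $\rho$. All instances below are realizable.

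(a) Let $0<r<\rho$. There is a class of $K$ functions on which every learner has $\mathbb E\,\mathrm{Reg}_T\ge2(1-1/K)rT$ for some instance with noise in $\mathcal N$. Every suboptimal action in this instance has gap $2r$.

(b) Let $0<g<r<\rho$. There is a class of two functions with the following property. If a learner has $\mathbb E\,\mathrm{Reg}_T\le R$ on all noiseless instances, then it has $\mathbb E\,\mathrm{Reg}_T\ge(2r-g)(T-R/g)$ for some instance with noise in $\mathcal N$.

(c) Let $m\ge1$ be an integer and let $T\ge128\kappa^2Km$. There is a class with $|\mathcal F|\le(KT)^m$ on which every learner has $\mathbb E\,\mathrm{Reg}_T\ge\kappa\sqrt{KTm}/64$ for some noiseless instance.

Part (a) rules out any slope below $2(1-1/K)\rho$. A learner that adapts to the noise must have sublinear regret when there is none, and part (b) then rules out any slope below $2\rho$. Our goal is to match both slopes, with a remainder that matches part (c).

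## 3 Sharp Bounds via Cap-and-Floor Bets

A natural robust substitute for the mean of $P_{t,a}$ is its trimmed mean. We cannot estimate it directly, because the law may change in every round and is sampled at most once. Instead, we let competing experts supply the trimming points.

Consider a buyer who receives a payoff and a seller who pays it. The buyer names a cap $u\in\mathbb R$ and the seller names a floor $\ell\in\mathbb R$. We use two definitions.

- The **payoff** on observing $y$ is
$$W(\ell,u;y)=\begin{cases}\kappa\big(\operatorname{clip}_{[\ell,u]}(y)-\eta(\ell+u)\big)&\text{if }\max\{\ell,-1\}<\min\{u,1\},\\[2pt] \operatorname{clip}_{[-1,1]}(u)&\text{otherwise.}\end{cases}$$
- The **scores** of the cap and the floor are quantile losses under the clean law. For $Y\sim Q$,
$$S^+_Q(u)=\mathbb E\big[(Y-u)_++\theta(u-Y)_+\big],\qquad S^-_Q(\ell)=\mathbb E\big[(\ell-Y)_++\theta(Y-\ell)_+\big].$$

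Each party's guarantee depends only on its own choice, whatever the other party and the adversary do.

**Lemma 2.** Let $Q$ have mean $\mu\in[-1,1]$, and let $P=(1-\eta)Q+\eta O$ for any law $O$. For all $\ell,u\in\mathbb R$,
$$\mu-S^+_Q(u)\;\le\;\mathbb E_{y\sim P}\,W(\ell,u;y)\;\le\;\mu+S^-_Q(\ell).$$

Suppose there are $M$ experts. At the start of round $t$, expert $e$ recommends an action $\pi_t^e$ and names a cap $u_t^e$ for it. It also names a floor $\ell_t^e(a)$ for every other action $a$. The experts who recommended the played action then buy from those who did not. To keep wealth positive, we restrict caps and floors according to the sampling probability. For $\pi_t^e=a\ne\pi_t^{e'}$, define
$$W_t^{e,e'}(y)=W\big(\max\{\ell_t^{e'}(a),-B\},\ \min\{u_t^e,B\};\ y\big),\qquad B=\min\Big\{\sqrt{2/\alpha},\ \frac{p_t(a)}\gamma\Big\},\tag{2}$$
where $p_t$ and $\gamma$ are given in Algorithm 1.

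---

**Algorithm 1: Cap-and-Floor Betting**

**Input:** $M$ experts, a parameter $b\in[0,4]$, a confidence level $\delta\in(0,1)$, payoffs $W_t^{e,e'}$, and a scale $A\ge1$. By default, the payoffs are (2) and $A=\kappa$.

Set $L=\ln(2M/\delta)$, $\;\gamma=\min\{\frac1{2K},\sqrt{L/(KT)}\}$ and $\lambda=\gamma/(32A)$. Give every expert wealth $Z_1(e)=1$.

For $t=1,\dots,T$:

1. Let $w_t(e)=Z_t(e)/\sum_{e'}Z_t(e')$ and $q_t(a)=\sum_{e:\pi_t^e=a}w_t(e)$.
2. Draw $a_t$ from $p_t(a)=(1-K\gamma)q_t(a)+\gamma$, and observe $y_t$.
3. Let $X_t(e,e')=W_t^{e,e'}(y_t)/p_t(a_t)$ if $\pi_t^e=a_t\ne\pi_t^{e'}$, and let $X_t(e,e')=0$ otherwise.
4. Compute the gain and the bonus of each expert:
$$G_t(e)=\sum_{e'}w_t(e')\big(X_t(e,e')-X_t(e',e)\big),\qquad h_t(e)=b\big(1-q_t(\pi_t^e)\big)+\frac{4A\gamma}{p_t(\pi_t^e)}.$$
5. Set $Z_{t+1}(e)=Z_t(e)\big(1+\lambda G_t(e)+\lambda h_t(e)\big)$.

---

A round takes $O(M^2+K)$ operations. The trades are zero-sum, so total wealth grows only through the bonuses. The first bonus spreads play across actions, which produces the factor $1-1/K$. The second pays for the variance of importance weighting and for the restriction in (2).

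**Theorem 3.** With probability at least $1-\delta$, every expert $e$ satisfies
$$\sum_{t=1}^T\big(\mu_t(\pi_t^e)-\mu_t(a_t)\big)\le\sum_{t:\,a_t\ne\pi_t^e}\Big(S^+_{Q_{t,\pi_t^e}}(u_t^e)+S^-_{Q_{t,a_t}}\big(\ell_t^e(a_t)\big)-b\Big)+\Big(1-\frac1K\Big)bT+103\kappa\sqrt{KTL}.$$

The theorem assumes no relation between the experts and the rewards. For $b=0$, it says that the cost of contamination is at most the comparator's quantile loss on clean data. That loss has coefficient one and is counted only in rounds where the learner and the comparator disagree. No factor $\sqrt K$ appears, because Lemma 2 controls the bias separately for each action and importance weighting preserves expectations.

To apply the theorem to a class $\mathcal F$, take one expert for each $f\in\mathcal F$ and each pair $\tau,\tau'$ in the grid $\{j/T:j\in\mathbb Z,\ |j|\le2T^2\}$. This expert recommends a maximizer $\pi_t$ of $f(x_t,\cdot)$. Its cap is $f(x_t,\pi_t)+\tau$, and its floors are $f(x_t,a)-\tau'$. Define
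$$R_T=105\,\kappa\sqrt{KT\ln(50T^4|\mathcal F|/\delta)}.$$

**Theorem 4.** With these experts, each of the following holds with probability at least $1-\delta$. In parts (a) and (b), $\mathcal F$ is $\varepsilon$-accurate and all noise laws lie in a regular family of radius $\rho$.

(a) *Known radius.* With $b=2\rho$,
$$\mathrm{Reg}_T\le2(1-1/K)\rho T+2\kappa\varepsilon T+R_T.$$

(b) *Unknown noise.* With $b=0$,
$$\mathrm{Reg}_T\le2\rho T+2\kappa\varepsilon T+R_T.$$
If the instance is realizable and the best action always leads every other action by at least $\Delta>2\rho$, then $\mathrm{Reg}_T\le\frac{\Delta}{\Delta-2\rho}R_T$.

(c) *Unknown, changing variances.* Let $b=0$, let the instance be realizable, and let $a_t^*$ be the action recommended by $f^*$. With $D=\{t:a_t\ne a_t^*\}$,
$$\mathrm{Reg}_T\le\sqrt{\frac{\eta\,|D|}{1-2\eta}}\left(\sqrt{\sum_{t\in D}\sigma_t^2(a_t^*)}+\sqrt{\sum_{t\in D}\sigma_t^2(a_t)}\right)+R_T.$$

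Take $\delta=1/T$ and combine part (a) with Theorem 1(a). For classes of any fixed size at least $K$, the minimax expected regret divided by $T$ converges to exactly $2(1-1/K)\rho$. Part (b) matches Theorem 1(b), so not knowing the noise costs exactly a factor $K/(K-1)$ in the slope. The remainder $R_T$ matches Theorem 1(c) up to a factor $O(\sqrt{\ln(KT)})$.

The gap threshold is also sharp. Regret is sublinear when $\Delta>2\rho$, while Theorem 1(a) forces linear regret for every $\Delta<2\rho$.

Parts (b) and (c) concern the same algorithm, which is given neither the noise family, the variances nor $\varepsilon$. The first term of (c) involves only the variances of the played and optimal actions.

Covering arguments extend these bounds to infinite classes, including the setting of Chen et al. (2021).

**Corollary 5 (Linear class).** Suppose each context reveals features $\phi_t(a)$ in the unit ball of a Hilbert space of dimension $d\le\infty$. Suppose also that $|\mu_t(a)-\langle v^*,\phi_t(a)\rangle|\le\varepsilon$ for some $\|v^*\|\le1$ and all $t,a$. If the noise lies in a regular family of known radius $\rho$, then Algorithm 1 with suitable experts satisfies, with probability at least $1-\delta$,
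$$\mathrm{Reg}_T\le2(1-1/K)\rho T+2\kappa\varepsilon T+\tilde O\Big(\kappa\min\big\{\sqrt{dKT},\ K^{1/4}T^{3/4}\big\}\Big).$$
If $\rho$ is unknown, the same bound holds with $2\rho T$ as its first term.

This removes the factor $\sqrt K$ from both linear terms in (1). Theorem 1(a) shows that the factor $\sqrt{\ln(1/\eta)}$ is necessary for sub-Gaussian noise. For exactly Gaussian noise, a different payoff removes that factor too.

**Theorem 6 (Known noise law).** Consider realizable instances whose noise has a known symmetric unimodal density with distribution function $\Psi$. Let $\psi(s)=2(1-\eta)\Psi(s)-1$, and suppose its root $\rho_0$ is less than one. Set $A=1+(1-\rho_0)/\psi(1)$. With the payoffs of Appendix E, Algorithm 1 satisfies, with probability at least $1-\delta$,
$$\mathrm{Reg}_T\le2(1-1/K)\rho_0T+103A\sqrt{KT\ln(2|\mathcal F|/\delta)}.$$
Conversely, on some class of $K$ functions, every learner has worst-case expected regret at least $2(1-1/K)\rho_0T$.

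For $N(0,\sigma^2)$ noise, $\rho_0\sim\sigma\eta\sqrt{\pi/2}$ as $\eta\to0$.

## 4 Related Work

**Robust estimation.** The constant $\rho_0$ is Huber's (1964) minimax bias of the median. The radius $\rho$ is a resilience parameter in the sense of Steinhardt et al. (2018). Lower bounds from overlapping contamination neighborhoods are standard; see Chen, Gao and Ren (2018). Our analysis of the scores uses the link between quantile losses and tail means (Rockafellar and Uryasev, 2000) and the variance bound of Scarf (1958).

**Betting and pairwise comparisons.** Our update has the form of Prod (Cesa-Bianchi et al., 2007), with exploration and a variance bonus as in EXP4.P (Beygelzimer et al., 2011). Clipped pairwise tests go back to Huber (1965). Li and Jun (2025) use clipped bets between pairs of functions, over a range of clipping levels, to adapt to unknown variances in i.i.d. regression. We use their technique of bounding wealth from below through its reciprocal. Wu et al. (2023) combine pairwise tests online for classification under known noise kernels. Amortila et al. (2024) use pairwise comparisons to keep distribution shift from amplifying misspecification.

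**Bandits with corrupted feedback.** Earlier results fall into three groups.

- **Huber contamination.** Kapoor et al. (2019), Altschuler et al. (2019) and Agrawal et al. (2024) study contaminated stochastic bandits. The closest work to ours is Chen et al. (2021), who allow adversarial contexts and combine a robust linear regression method with the reduction of Foster and Rakhlin (2020).
- **Corruption budgets.** Following Lykouris et al. (2018), a line of work charges regret to the total magnitude of the corruption. Ye et al. (2023) treat general function classes in this model. Under Huber contamination, that total is of order $\eta T$ times the reward range, however small the noise is.
- **General frameworks.** Appel and Kosoy (2025) and Chen and Rakhlin (2025) bound regret for convex sets of environments by variants of the decision-estimation coefficient. Appel and Kosoy's estimator is also built from a market of bettors. These frameworks can express contamination with a known noise family. We are not aware of an evaluation of their coefficients that gives the sharp constants or the adaptive bounds above.

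## 5 Conclusion

We determined the exact minimax slope of the regret in Huber-contaminated contextual bandits with general function classes, for both known and unknown noise. We also determined the sublinear term up to a logarithmic factor. The main tool is a payoff that protects each of two parties according to its own quantile loss.

Two questions remain. Our algorithm enumerates pairs of experts, and we have not determined which slopes are attainable efficiently for large classes. It also takes $\eta$ as input. Some such input is necessary when the noise is unknown (Appendix A), but we have not determined the optimal slope when the noise is known and $\eta$ is not.

# Appendix

## A Proof of Theorem 1

Call $r$ *feasible* if the law of $r(\beta/\alpha-1)$ lies in $\mathcal N$. We first check that every $r\in[0,\rho)$ is feasible. Take a feasible $r_1>r$. Let $\beta'$ equal $\beta$ with probability $r/r_1$, and let it be an independent copy of $\beta$ otherwise. Then
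$$\mathbb E[r_1(\beta/\alpha-1)\mid\beta']=r(\beta'/\alpha-1),$$
so $r$ is feasible. Hence the rewards $r\beta/\alpha$ and $-r\beta/\alpha$ have means $r$ and $-r$, and their noise lies in $\mathcal N$.

**Part (a).** Use a single context. In instance $i\in[K]$, action $i$ has clean reward $r\beta/\alpha$ and outlier $-r/\alpha$. Every other action has clean reward $-r\beta/\alpha$ and outlier $r/\alpha$.

Since $(1-\eta)\alpha=\eta$, every observed law has mass $\eta$ at each of $\pm r/\alpha$ and mass $1-2\eta$ at zero. The law of the learner's actions therefore does not depend on $i$. Some action $i$ is played at most $T/K$ times in expectation, and instance $i$ gives the bound.

**Part (b).** Use a single context and the following two instances.

| | Action 1: clean reward, outlier | Other actions: clean reward, outlier |
|---|---|---|
| Noiseless instance | $g,\quad g-r/\alpha$ | $0,\quad r/\alpha$ |
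| Noisy instance | $g-r\beta/\alpha,\quad g$ | $r\beta/\alpha,\quad 0$ |

The observed laws agree in the two instances. Let $n_1$ be the common expected number of plays of action 1. The noiseless instance has expected regret $g(T-n_1)\le R$, so $n_1\ge T-R/g$. The noisy instance has expected regret $(2r-g)n_1$, which proves the claim.

For small $r$, the same observed laws are also valid uncontaminated rewards, with means $g-(1-\eta)r$ and $(1-\eta)r$. Action 1 is then suboptimal. Thus no learner has sublinear regret on both all noiseless contaminated instances and all noisy uncontaminated ones. This is the necessity of an input mentioned in Section 5.

**Part (c).** We hide a rewarding action next to a safe one, as in the low-variance lower bound of Jia et al. (2024). Set
$$C=\Big\lfloor\frac\kappa{16}\sqrt{KT/m}\Big\rfloor,\qquad n=\Big\lfloor\frac T{mC}\Big\rfloor,\qquad J=n(K-1).$$
The assumption on $T$ gives $C\ge\frac\kappa{32}\sqrt{KT/m}$ and $n\ge4$. It follows that $J\ge4$ and $J\ge KT/(4mC)\ge64C/\kappa^2$.

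Present $m$ blocks in succession. Each block has its own $n$ contexts, and each context appears $C$ times. Any remaining rounds use a context where all rewards are zero.

Within a block, action $K$ is safe: its reward and its outlier are both zero. The other $J$ context-action pairs are risky. One risky pair $z$ has reward $1$, and the rest have reward $-1$. The outlier for a risky pair is minus its reward. The possible choices of $z$ across blocks define a class of size $J^m\le(KT)^m$. We draw these choices independently and uniformly.

Fix a block and condition on the earlier history. Stop the transcript at the $C$-th risky play or at the end of the block, whichever comes first. Let $N_z$ count the plays of $z$ in the stopped transcript, so $\sum_zN_z\le C$.

If $z$ is the rewarding pair, the regret in the block is at least $C-N_z$. Indeed, either $C-N_z$ risky plays had reward $-1$, or the context of $z$ appeared $C$ times and $z$ was missed $C-N_z$ times.

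Let $\mathbb P_z$ be the law of the stopped transcript when $z$ is rewarding, and let $\mathbb P_0$ be its law when all risky pairs have reward $-1$. We claim that
$$\mathrm{TV}(\mathbb P_0,\mathbb P_z)\le\frac2\kappa\sqrt{\mathbb E_0N_z}.$$

- If $\eta\ge1/4$, each play of $z$ contributes KL divergence $(1-2\eta)\ln\frac{1-\eta}\eta\le4/\kappa^2$. The chain rule and Pinsker's inequality give the claim.
- If $\eta<1/4$, the two processes can be coupled until $z$ is first played. So the distance is at most $\min\{1,\mathbb E_0N_z\}\le\sqrt{\mathbb E_0N_z}$, and $\kappa<2$ gives the claim.

Since $0\le N_z\le C$, we have $\mathbb E_zN_z\le\mathbb E_0N_z+C\,\mathrm{TV}(\mathbb P_0,\mathbb P_z)$. By Jensen's inequality,
$$\frac1J\sum_z\mathbb E_zN_z\le\frac CJ+\frac{2C}\kappa\sqrt{\frac CJ}\le\frac C2.$$
Each block thus contributes expected regret at least $C/2$. The total is at least $mC/2\ge\kappa\sqrt{KTm}/64$. ∎

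## B Proof of Theorem 3

We begin with the properties of the payoff. We will use the identities
$$S_Q^+(u)=\theta(u-\mu)+(1+\theta)\,\mathbb E(Y-u)_+,\qquad S_Q^-(\ell)=\theta(\mu-\ell)+(1+\theta)\,\mathbb E(\ell-Y)_+.\tag{3}$$

**Proof of Lemma 2.** Suppose first that $\max\{\ell,-1\}<\min\{u,1\}$. Then $\ell<u$, and the clipped value is at least both $\min\{y,u\}$ and $\ell$. Use the first bound under $Q$ and the second under $O$:
$$\mathbb E_P\operatorname{clip}_{[\ell,u]}(y)\ge(1-\eta)\big(\mu-\mathbb E(Y-u)_+\big)+\eta\ell.$$
Subtract $\eta(\ell+u)$ and multiply by $\kappa$. The floor cancels, and (3) gives $\mathbb E_PW\ge\mu-S_Q^+(u)$.

Likewise, the clipped value is at most both $\max\{y,\ell\}$ and $u$, so
$$\mathbb E_P\operatorname{clip}_{[\ell,u]}(y)\le(1-\eta)\big(\mu+\mathbb E(\ell-Y)_+\big)+\eta u.$$
Now the cap cancels, and $\mathbb E_PW\le\mu+S_Q^-(\ell)$.

In the remaining case, $W$ is a constant satisfying
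$$\min\{u,\mu\}\le\min\{u,1\}\le W\le\max\{\ell,-1\}\le\max\{\ell,\mu\}.$$
Jensen's inequality gives $S_Q^+(u)\ge(\mu-u)_+$ and $S_Q^-(\ell)\ge(\ell-\mu)_+$, which completes the proof. ∎

**Lemma 7.** Let $\pi_t^e=a\ne\pi_t^{e'}$. Write $W$ for the payoff (2), and abbreviate $Q=Q_{t,a}$, $P=P_{t,a}$ and $p=p_t(a)$. Then $|W|\le\kappa p/\gamma$, $\;\mathbb E_PW^2\le16\kappa^2$, and
$$\mu_t(a)-S_Q^+(u_t^e)-\frac{2\kappa\gamma}p\;\le\;\mathbb E_PW\;\le\;\mu_t(a)+S_Q^-\big(\ell_t^{e'}(a)\big)+\frac{2\kappa\gamma}p.$$

*Proof.* Let $\ell$ and $u$ be the restricted floor and cap in (2), and note that $B\ge1$. In the constant case of the payoff, $|W|\le1$ and the first two claims hold.

Otherwise $-B\le\ell<u\le B$. The quantity $W/\kappa$ lies between $(1-\eta)\ell-\eta u$ and $(1-\eta)u-\eta\ell$, so $|W|\le\kappa B\le\kappa p/\gamma$.

In this case $[\ell,u]$ meets $[-1,1]$, so the clipped value has magnitude at most $\max\{|y|,1\}$. Its magnitude is also at most $B$. Since $\mathbb E_QY^2\le2$ and $\eta B^2\le2(1-\eta)$, its second moment under $P$ is at most $5$. Moreover,
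$$\eta|\ell+u|\le2\eta B\le2\sqrt{2\eta(1-\eta)}\le\sqrt2.$$
Therefore $\mathbb E_PW^2\le\kappa^2(\sqrt5+\sqrt2)^2\le16\kappa^2$.

It remains to bound the effect of the restriction on the scores. By (3), the right derivative of $S_Q^+$ at $s$ is $(1+\theta)(\alpha-Q(Y>s))$. For $s>0$, we have $Q(Y>s)\le2/s^2$. Hence
$$S_Q^+(u)-S_Q^+(u_t^e)\le\kappa\int_B^\infty\Big(\frac2{s^2}-\alpha\Big)_+ds.$$
The right side is zero if $B=\sqrt{2/\alpha}$, and at most $2\kappa\gamma/p$ if $B=p/\gamma$. The floor is handled symmetrically. Lemma 2 now gives the last claim. ∎

The next lemma analyzes Algorithm 1 for general payoffs. Write $\mathbb E_t$ for expectation conditional on everything determined before $a_t$ is drawn, including the adversary's choices in round $t$.

**Lemma 8.** Suppose that whenever $\pi_t^e=a\ne\pi_t^{e'}$,
$$|W_t^{e,e'}|\le A\,p_t(a)/\gamma\qquad\text{and}\qquad\mathbb E_{P_{t,a}}(W_t^{e,e'})^2\le16A^2.\tag{4}$$
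Fix an expert $e$ and write $\pi_t=\pi_t^e$. Let $c_t(a)\ge0$ be determined before $a_t$ is drawn. Suppose that whenever $\pi_t^{e'}=a\ne\pi_t$,
$$\mathbb E_t\big[X_t(e,e')-X_t(e',e)\big]\ge\mu_t(\pi_t)-\mu_t(a)-c_t(a)-\frac{2A\gamma}{p_t(\pi_t)}-\frac{2A\gamma}{p_t(a)}.\tag{5}$$
Then, with probability at least $1-\delta/M$,
$$\sum_{t:\,a_t\ne\pi_t}\big(\mu_t(\pi_t)-\mu_t(a_t)-c_t(a_t)+b\big)\le(1-1/K)bT+103A\sqrt{KTL}.$$

*Proof.* The left side is at most $6T$, so the claim is immediate if $T<4KL$. Assume $T\ge4KL$, so that $\gamma=\sqrt{L/(KT)}$.

Since $K\gamma\le1/2$, we have $q_t(a)\le2p_t(a)$. For every expert, $|G_t|\le A/\gamma$ and $0\le h_t\le8A$. Every wealth multiplier is therefore at least $31/32$.

*Step 1: an upper bound on wealth.* Antisymmetry gives $\sum_{e'}w_t(e')G_t(e')=0$. The bonuses satisfy
$$\sum_{e'}w_t(e')h_t(e')=b\Big(1-\sum_aq_t(a)^2\Big)+4A\gamma\sum_a\frac{q_t(a)}{p_t(a)}\le(1-1/K)b+8AK\gamma.$$
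The total wealth starts at $M$ and bounds the wealth of $e$. Hence
$$\ln Z_{T+1}(e)\le L+\lambda T\big((1-1/K)b+8AK\gamma\big).\tag{6}$$

*Step 2: the expected growth of $e$.* Set $d_t(\pi_t)=0$, and for $a\ne\pi_t$ set
$$d_t(a)=\max\{\mu_t(\pi_t)-\mu_t(a)-c_t(a)+b,\ -8A\}.$$
These values lie in $[-8A,6]$, an interval of length at most $14A$.

By (4), the left side of (5) is at least $-8A$. After adding $b$, it is therefore at least $d_t(a)-2A\gamma/p_t(\pi_t)-2A\gamma/p_t(a)$. Multiply this inequality by $w_t(e')$ and sum over the experts who disagree with $e$. With $V_t=G_t(e)+h_t(e)$, we obtain
$$\mathbb E_tV_t\ge\langle q_t,d_t\rangle+\frac{2A\gamma}{p_t(\pi_t)}-4AK\gamma.\tag{7}$$

If $a_t=\pi_t$, expert $e$ trades with experts of total weight at most one. If $a_t=a\ne\pi_t$, it trades with experts of total weight $q_t(a)$. Minkowski's inequality and (4) give
$$\mathbb E_tG_t(e)^2\le16A^2\Big(\frac1{p_t(\pi_t)}+\sum_{a\ne\pi_t}\frac{q_t(a)^2}{p_t(a)}\Big)\le\frac{16A^2}{p_t(\pi_t)}+32A^2.$$
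Using $h_t(e)\le8A$ and $\lambda=\gamma/(32A)$, we get
$$2\lambda\,\mathbb E_tV_t^2\le4\lambda\big(\mathbb E_tG_t(e)^2+h_t(e)^2\big)\le\frac{2A\gamma}{p_t(\pi_t)}+12A\gamma.\tag{8}$$
Also, $\langle p_t,d_t\rangle\le\langle q_t,d_t\rangle+14AK\gamma$. Combining this with (7), (8) and $K\ge2$ yields
$$\mathbb E_tV_t-2\lambda\,\mathbb E_tV_t^2\ge\langle p_t,d_t\rangle-24AK\gamma.\tag{9}$$

*Step 3: a lower bound on wealth.* As in Li and Jun (2025), we apply Markov's inequality to the reciprocal of the wealth. For $z\ge-1/2$,
$$\frac1{1+z}=1-z+\frac{z^2}{1+z}\le1-z+2z^2.$$
It follows that
$$\prod_{s\le t}\frac{\exp\big(\lambda\,\mathbb E_sV_s-2\lambda^2\,\mathbb E_sV_s^2\big)}{1+\lambda V_s}$$
is a nonnegative supermartingale starting at one. By Markov's inequality and (9), with probability at least $1-\exp(-L)$,
$$\ln Z_{T+1}(e)\ge\lambda\sum_t\langle p_t,d_t\rangle-24\lambda AK\gamma T-L.$$
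Together with (6), this gives
$$\sum_t\langle p_t,d_t\rangle\le(1-1/K)bT+32AK\gamma T+\frac{2L}\lambda=(1-1/K)bT+96A\sqrt{KTL}.$$

*Step 4: realized actions.* By the Azuma–Hoeffding inequality, with probability at least $1-\exp(-L)$,
$$\sum_td_t(a_t)-\sum_t\langle p_t,d_t\rangle\le14A\sqrt{TL/2}\le7A\sqrt{KTL}.$$
The sum in the lemma is at most $\sum_td_t(a_t)$. The total failure probability is $2\exp(-L)=\delta/M$. ∎

**Proof of Theorem 3.** If $\pi_t^e\ne\pi_t^{e'}$, then $\mathbb E_tX_t(e,e')$ is the expectation of $W_t^{e,e'}$ under $P_{t,\pi_t^e}$. Lemma 7 therefore verifies (4) and (5) with $A=\kappa$ and
$$c_t(a)=S^+_{Q_{t,\pi_t^e}}(u_t^e)+S^-_{Q_{t,a}}\big(\ell_t^e(a)\big).$$
Apply Lemma 8 and take a union bound over the $M$ experts. ∎

## C Proof of Theorem 4

For mean-zero noise $\xi$, define
$$s_\xi(\tau)=\theta\tau+(1+\theta)\,\mathbb E(\xi-\tau)_+=\frac{1+\theta}2\,\mathbb E|\xi-\tau|-\frac{1-\theta}2\,\tau.\tag{10}$$
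If $Q$ is the law of $\mu+\xi$, then $S_Q^+(\mu+\tau)=s_\xi(\tau)$ and $S_Q^-(\mu-\tau)=s_{-\xi}(\tau)$.

**Lemma 9.** If $\mathcal N$ is regular with radius $\rho$, there is a single $\tau$ such that $s_\xi(\tau)\le\rho$ for every $\xi$ with law in $\mathcal N$.

*Proof.* First fix $\xi$, and let $\tau$ be a $(1-\alpha)$-quantile of it. By Chebyshev's inequality, $\tau$ lies in $I=[-(1-\alpha)^{-1/2},\alpha^{-1/2}]$.

Using independent randomness to break ties, choose an event $E$ of probability $\alpha$ with $\{\xi>\tau\}\subseteq E\subseteq\{\xi\ge\tau\}$. Let $r=-\mathbb E[\xi\mid E^c]$. Then $\mathbb E(\xi-\tau)_+=(1-\alpha)r-\alpha\tau$, so $s_\xi(\tau)=r$. In particular, $r\ge0$. Moreover,
$$\mathbb E[\xi\mid\mathbf 1_E]=r(\mathbf 1_E/\alpha-1),$$
so $r\le\rho$ by regularity. We have shown that $\sup_\xi\min_{\tau\in I}s_\xi(\tau)\le\rho$.

The function $s_\xi(\tau)$ is continuous and convex in $\tau$ on the compact interval $I$. It is affine in the law of $\xi$, which ranges over a convex set. Under these conditions, the minimax theorem of Fan (1953) allows us to exchange the supremum and the minimum. ∎

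**Lemma 10.** Let $\tau\in\mathbb R$ and $\varepsilon\in[0,1]$. There is a grid point $\hat\tau$ such that, for every mean-zero $\xi$ of variance at most one and every $|z|\le\varepsilon$,
$$s_\xi(\hat\tau+z)\le s_\xi(\tau)+2\theta\varepsilon+\kappa/T.$$

*Proof.* The right derivative of $s_\xi$ at $y$ is
$$\theta-(1+\theta)\,\mathbb P(\xi>y)=-1+(1+\theta)\,\mathbb P(\xi\le y).$$
It is always at most $\theta$. By Chebyshev's inequality, it is at least $-(1+\theta)/y^2$ for $y>0$ and at most $(1+\theta)/y^2$ for $y<0$. Hence $\bar\tau=\operatorname{clip}_{[-T,T]}(\tau)$ satisfies $s_\xi(\bar\tau)\le s_\xi(\tau)+(1+\theta)/T$.

Round $\bar\tau+\varepsilon$ up to a grid point $\hat\tau$. Then $\hat\tau+z\in[\bar\tau,\ \bar\tau+2\varepsilon+1/T]$. Moving from $\bar\tau$ to $\hat\tau+z$ thus adds at most $\theta(2\varepsilon+1/T)$. The claim follows from $1+2\theta=\kappa$. ∎

**Proof of Theorem 4.** We may assume $\varepsilon\le1$, since $\mathrm{Reg}_T\le2T$. There are at most $25T^4|\mathcal F|$ experts. We work on the event of Theorem 3, which covers all experts and so lets us choose one in hindsight.

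Let $f$ be an $\varepsilon$-accurate function, taking $f=f^*$ and $\varepsilon=0$ in the realizable case. Let $\pi_t$ be its recommendation, and let $D=\{t:a_t\ne\pi_t\}$. Then $\mu_t(\pi_t)\ge\max_a\mu_t(a)-2\varepsilon$.

Given any real $\tau$ and $\tau'$, apply Theorem 3 to the expert $(f,\hat\tau,\hat\tau')$ from Lemma 10. The terms in $\varepsilon$ sum to at most $(2+4\theta)\varepsilon T=2\kappa\varepsilon T$. The rounding terms sum to at most $2\kappa$, which $R_T$ absorbs. Thus
$$\mathrm{Reg}_T\le\sum_{t\in D}\Big(s_{\xi_{t,\pi_t}}(\tau)+s_{-\xi_{t,a_t}}(\tau')-b\Big)+(1-1/K)bT+2\kappa\varepsilon T+R_T.\tag{11}$$

*Parts (a) and (b).* Take $\tau=\tau'$ from Lemma 9. Since $\mathcal N$ is closed under negation, (11) gives
$$\mathrm{Reg}_T\le(2\rho-b)|D|+(1-1/K)bT+2\kappa\varepsilon T+R_T.$$
Setting $b=2\rho$ proves (a), and setting $b=0$ proves the first claim of (b). Under the gap condition, $|D|\le\mathrm{Reg}_T/\Delta$. Substituting this and rearranging proves the second claim.

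*Part (c).* We may assume $D$ is nonempty. Let $\bar\sigma^2=|D|^{-1}\sum_{t\in D}\sigma_t^2(a_t^*)$. By (10) and Jensen's inequality,
$$\frac1{|D|}\sum_{t\in D}s_{\xi_{t,a_t^*}}(\tau)\le\frac{1+\theta}2\sqrt{\bar\sigma^2+\tau^2}-\frac{1-\theta}2\,\tau.$$
At $\tau=\bar\sigma(1-\theta)/(2\sqrt\theta)$, the right side equals $\bar\sigma\sqrt\theta$. Choose $\tau'$ in the same way from the variances $\sigma_t^2(a_t)$, and substitute both choices into (11) with $b=0$. ∎

## D Proof of Corollary 5

For finite $d$, take the linear functions indexed by a $1/T$-net of the unit ball. This class has at most $(3T)^d$ members and is $(\varepsilon+1/T)$-accurate. Theorem 4 gives the remainder $\tilde O(\kappa\sqrt{dKT})$.

For the dimension-free bound, we may assume $K\le T$. Set $\zeta=(K/T)^{1/4}$. Following the expert construction of Ben-David et al. (2009), we index predictors by their update times.

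A predictor is a list of at most $\zeta^{-2}$ triples $(t,a,s)\in[T]\times[K]\times\{-1,1\}$. It maintains a vector $v$, initially zero. After seeing the features in round $t$, it adds $s\zeta\phi_t(a)$ to $v$ for each listed triple $(t,a,s)$. It then predicts $\operatorname{clip}_{[-1,1]}\langle v,\phi_t(a)\rangle$ for each action $a$. Such a predictor is a function of the context once we include the past features in the context. There are at most $(2KT+1)^{\zeta^{-2}}$ predictors.

Whenever $|\langle v^*-v,\phi_t(a)\rangle|>\zeta$, an update with the sign of this inner product decreases $\|v-v^*\|^2$ by more than $2\zeta^2-\zeta^2=\zeta^2$. This can happen at most $\zeta^{-2}$ times. So for every feature sequence, some list makes all the needed updates, and the class is $(\varepsilon+\zeta)$-accurate. Theorem 4 gives the remainder
$$2\kappa\zeta T+\tilde O\big(\kappa\sqrt{KT}/\zeta\big)=\tilde O\big(\kappa K^{1/4}T^{3/4}\big).\qquad∎$$

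## E Proof of Theorem 6

The function $\psi$ is concave and nondecreasing on $[0,\infty)$, with $\psi(0)=-\eta$ and limit $1-2\eta>0$. Its root $\rho_0$ is therefore unique. By concavity, for $s\in(\rho_0,1]$,
$$0<\frac{s-\rho_0}{\psi(s)}\le\frac{1-\rho_0}{\psi(1)}.$$

**Upper bound.** Use one greedy expert for each $f\in\mathcal F$, and set $b=2\rho_0$. For a buyer $f$ and a seller $f'$ at action $a$, let
$$m=\frac{f(x_t,a)+f'(x_t,a)}2,\qquad s=\frac{f(x_t,a)-f'(x_t,a)}2,$$
and define
$$W_t^{f,f'}(y)=\begin{cases}m&\text{if }s\le\rho_0,\\[2pt] m+\dfrac{s-\rho_0}{\psi(s)}\operatorname{sign}(y-m)&\text{if }s>\rho_0.\end{cases}$$
Then $|W_t^{f,f'}|\le A$, so (4) holds.

Suppose the buyer is $f^*$, so that $\mu_t(a)=m+s$. If $s>\rho_0$, then
$$\mathbb E_{P_{t,a}}\operatorname{sign}(y-m)\ge(1-\eta)(2\Psi(s)-1)-\eta=\psi(s).$$
In both cases of the definition, the expected payoff is therefore at least $\mu_t(a)-\rho_0$. By symmetry, it is at most $\mu_t(a)+\rho_0$ when the seller is $f^*$. Thus (5) holds for $e=f^*$ with $c_t(a)=2\rho_0$, and Lemma 8 gives the bound.

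**Lower bound.** Let $\varphi$ be the noise density. By symmetry and unimodality, the function
$$(1-\eta)\max\{\varphi(y-\rho_0),\ \varphi(y+\rho_0)\}$$
has integral $2(1-\eta)\Psi(\rho_0)=1$. It is therefore a density. It is an $\eta$-contamination of the clean law with mean $\rho_0$, and also of the clean law with mean $-\rho_0$.

In instance $i$, give action $i$ mean $\rho_0$ and every other action mean $-\rho_0$, and let all observations have this density. As in Theorem 1(a), some instance has expected regret at least $2(1-1/K)\rho_0T$. ∎
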